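# Optimal Stability of Raking Weights with Applications to Differentially Private Two-Stage Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In differentially private two-stage empirical risk minimization, the noise level is proportional to the $\ell_1$ sensitivity of the first-stage covariate balancing weights. Existing results bound this sensitivity for particular weighting methods. We ask how small it can be for any method that balances well. We answer this for raking, that is, for balancing a family of margins of categorical covariates with arbitrarily many levels. Let $n$ be the sample size and $\eta$ the permitted excess imbalance. The answer is governed by the number of maximal margins. With one margin the optimal sensitivity is constant. With two it is of order $\min\{\eta^{-2},\eta^{-1}\sqrt{\log(n\eta)}\}$, and regularized entropy balancing attains it. With three or more it is $\min\{e^{\Theta(1/\eta)},\sqrt{n/\eta}\}$, up to logarithmic factors in $\eta$. As a consequence, the optimal error for releasing a balanced weighted mean under $\varepsilon$-differential privacy is $(n\varepsilon)^{-1}$, $(n\varepsilon)^{-1/2}$ and $(n\varepsilon)^{-1/3}$ in the three cases, up to logarithms. We also give an application to individualized treatment rules.

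## 1. Introduction

### 1.1 Differential Privacy and Data-Dependent Weights

Many estimators in causal inference and survey sampling use the data twice.

**Stage 1.** (**Balance**) Without looking at the outcomes, weight one group so that its covariates resemble those of the whole sample.

**Stage 2.** (**Estimate**) Compute a weighted mean, or minimize a weighted empirical risk.

Changing one record can then move every weight, and a differentially private (DP) release must hide the combined effect. Lee and Chen [1] study this effect in their framework of differentially private two-stage empirical risk minimization (DP-2ERM). Their noise level is proportional to a quantity $\overline W_1$, essentially the largest $\ell_1$ distance between the weight vectors of neighboring datasets. For entropy balancing weights (EBW) they obtain $\overline W_1=O(\sqrt n)$, with a constant that is exponential in the radius of the dual variables [1, Corollary 4.3 and Theorem 4.9]. For fixed bounded weights, $\overline W_1=O(1)$.

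### 1.2 How Stable Can Balancing Weights Be?

An upper bound for one method does not tell us whether a better method exists. Constant weights are stable but do not balance. We therefore ask:

*Among all weighting rules that achieve a given balance, what is the smallest possible $\overline W_1$?*

We study the classical balancing problem of *raking* [2, 3], which is entropy balancing [4] with indicator functions. The covariates are categorical, and certain marginal distributions must be matched, such as those of hospital, postal code and diagnosis. The number of levels is unrestricted, and the table may be sparse. The table below summarizes the answer. Tildes hide logarithmic factors.

| Maximal margins | Optimal $\overline W_1$ at excess imbalance $\eta$ | Optimal private error |
|---|---|---|
| one | $\Theta(1)$ | $\Theta\big((n\varepsilon)^{-1}\big)$ |
| two | $\Theta\big(\min\{\eta^{-2},\ \eta^{-1}\sqrt{\log(n\eta)}\}\big)$ | $\Theta\big((n\varepsilon)^{-1/2}\log^{1/4}(n\varepsilon)\big)$ |
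| three or more | $\min\{e^{\tilde\Theta(1/\eta)},\ \tilde\Theta(\sqrt{n/\eta})\}$ | $\tilde\Theta\big((n\varepsilon)^{-1/3}\big)$ |

For example, take the mild tolerance $\eta=\log^{-2}n$. Two margins can be balanced with $\overline W_1\asymp\log^{5/2}n$. With three margins, every rule has $\overline W_1\gtrsim\sqrt n$.

### 1.3 Contributions

(i) **Lower bounds for all weighting rules (Theorem 3.2).** The bounds hold for every family of margins, however the margins overlap. The hard instances have fixed covariates, and only the treatment assignments within pairs vary.

(ii) **Matching stability bounds (Theorem 4.1 and Proposition 4.2).** These hold on every dataset. They involve neither the number of levels nor an eigenvalue or overlap condition.

(iii) **Optimal private release (Theorem 3.3 and Corollary 5.1).** We determine the best error over all weighting rules and all private mechanisms. For two margins we deduce a regret bound for individualized treatment rules (ITRs).

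The results are sharp up to constants for one and two margins. For three or more, a logarithmic gap remains.

## 2. Background and Related Work

### 2.1 Differential Privacy

Write $\mathcal D\sim\mathcal D'$ if two datasets of size $n$ differ in one record.

**Definition 2.1** ([5]). A mechanism $\mathcal M$ is $(\varepsilon,\delta)$-DP if $\mathbb P(\mathcal M(\mathcal D)\in E)\le e^\varepsilon\,\mathbb P(\mathcal M(\mathcal D')\in E)+\delta$ for all $\mathcal D\sim\mathcal D'$ and all events $E$. It is $\varepsilon$-DP if this holds with $\delta=0$.

We use two standard facts [5]. First, adding independent Laplace noise of scale $s/\varepsilon$ to each coordinate of a statistic with $\ell_1$ sensitivity $s$ gives $\varepsilon$-DP. Second, for datasets that differ in $k$ records, the defining inequality holds with parameters $(k\varepsilon,\,ke^{k\varepsilon}\delta)$.

### 2.2 Privacy and Covariate Balancing Weights

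The closest work is [1], which gives upper bounds for several weighting methods and no lower bounds. Ohnishi and Awan [6] privatize a parametric balancing model. Lebeda et al. [7] average nuisance estimates over data splits. Drechsler and Bailie [8, Section 5] identify stable calibration of survey weights as an open problem for statistical agencies. The solution they describe concerns post-stratification, which is the case of one margin.

### 2.3 Stability of Scaling and Matching Problems

Raking to two margins is matrix scaling. Stability bounds for scaling and entropic transport, such as [9, 10], have constants that depend on the positivity or regularity of the reference kernel. Neither can be guaranteed for a sparse table of confidential records.

For $(1-\eta)$-approximate matchings in graphs of maximum degree $\Delta$, Yoshida and Zhang [11] obtain sensitivity $\Delta^{O(1/\eta)}$. They also prove a bound $\tilde O(\sqrt{n/\eta})$ for an entropy-regularized relaxation, and our Theorem 4.1(i) is a strong convexity bound of the same kind. Fleming and Yoshida [12] prove sensitivity lower bounds for discrete approximation problems. We know of no earlier determination of the trade-off between balance and stability for raking.

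### 2.4 Sources of the Techniques

Testing a monotone equation against a sign function, or against a logarithm, is classical in elliptic theory [13, 14]. Our lower bounds use correlation arguments of the fingerprinting type [15]. Lemma A.2 is a bounded-size version of the encoding of linear systems in three-way tables due to De Loera and Onn [16]. Proposition 4.2 uses smoothing and acceleration [17, 18]. The private mechanism uses McShane's Lipschitz extension formula [19].

## 3. Statement of Results

### 3.1 Notations

We write $[n]=\{1,\dots,n\}$, $a\wedge b=\min\{a,b\}$ and $(a)_+=\max\{a,0\}$. The constants $c,C>0$, and those implicit in $\lesssim$ and $\asymp$, depend only on the numbers $m$ and $R$ introduced next.

### 3.2 Problem Formulation: Stable Balancing

A dataset $\mathcal D$ consists of $n$ records $(\mathbf x_i,a_i,y_i)\in\mathbb N^p\times\{0,1\}\times[-1,1]$. Record $i$ is *treated* if $a_i=1$.

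Fix nonempty sets $F_1,\dots,F_m\subseteq[p]$, called *margins*, none of which contains another. A margin contained in another can be omitted, since it is at least as well balanced as the larger one. A *level* $v$ is a margin $F_j$ together with a value of $\mathbf x_{F_j}$. We write $i\in v$ if record $i$ has that value, and $n_v$ for the number of such records. Each record lies in exactly $m$ levels.

We weight one arm at a time. A *weight vector* is a vector $\mathbf w\in[0,\infty)^n$ with $w_i=0$ whenever $a_i=0$. Its residuals and imbalance are
$$
r_v(\mathbf w)=\sum_{i\in v}(w_i-1),\qquad \operatorname{Imb}(\mathbf w;\mathcal D)=\frac1{mn}\sum_v|r_v(\mathbf w)|.
$$
The imbalance equals the largest bias $|n^{-1}\sum_i(w_i-1)f(\mathbf x_i)|$ over additive functions $f=m^{-1}\sum_jf_j(\mathbf x_{F_j})$ with $|f_j|\le1$.

Exact balance may be infeasible. We therefore fix $R\ge3$ and compare with
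$$
\operatorname{Imb}^*(\mathcal D)=\min\{\operatorname{Imb}(\mathbf w;\mathcal D):\|\mathbf w\|_\infty\le R\}.
$$

**Definition 3.1.** A *rule* assigns to each dataset a weight vector $\mathbf w(\mathcal D)$ that does not depend on the outcomes. It is *$\eta$-balancing* if
$$
\operatorname{Imb}(\mathbf w(\mathcal D);\mathcal D)\le\operatorname{Imb}^*(\mathcal D)+\eta\quad\text{for all }\mathcal D.
$$
Its *sensitivity* is $S=\sup_{\mathcal D\sim\mathcal D'}\|\mathbf w(\mathcal D)-\mathbf w(\mathcal D')\|_1$. We write $S^*(\eta,n)$ for the infimum of $S$ over all $\eta$-balancing rules.

A rule need not be efficiently computable, and its weights need not be bounded by $R$. The quantity used in [1] is
$$
\overline W_1=\sup_{\mathcal D\sim\mathcal D'}\Big\{\|\mathbf w-\mathbf w'\|_1+2\max_i(w_i\wedge w_i')\Big\}.
$$
Turning a treated record into a control sets its weight to zero, so every weight is at most $S$. Hence $S\le\overline W_1\le3S$.

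### 3.3 Proposed Method: Capped Entropy Balancing

Like the EBW of [1], our method puts a box constraint and a ridge penalty on the dual variables. We also cap the weights and scale the penalty on each level by its size. We do not normalize the total weight.

> **Algorithm 1 (Capped EBW).** Input: $\mathcal D$ and $\eta\in(0,1]$.
>
> 1. Set $M=2R\log R/\eta$ and $\tau=\eta/M$. Let $\psi(t)=e^t\wedge R$, and let $\Psi$ be an antiderivative of $\psi$.
> 2. Writing $t_i=\sum_{v\ni i}\lambda_v$, minimize
> $$\sum_{i=1}^n\{a_i\Psi(t_i)-t_i\}+\frac\tau2\sum_vn_v\lambda_v^2\qquad\text{subject to }\|\boldsymbol\lambda\|_\infty\le M.$$
> Set $\lambda_v=0$ on empty levels.
> 3. Return $w_i=a_i\psi(t_i)$.

### 3.4 General Results

Proofs of the results in this subsection are in Appendix A.

**Theorem 3.2 (Optimal Stability of Raking Weights).** *Let $C/n\le\eta\le c$ and $L=\log(1/\eta)$.*

*(i) If $m=1$, then $1/2\le S^*(\eta,n)\le3R$.*

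*(ii) If $m=2$, then*
$$
S^*(\eta,n)\asymp\min\Big\{\frac1{\eta^2},\ \frac{\sqrt{\log(n\eta)}}{\eta}\Big\},
$$
*and Algorithm 1 attains this order.*

*(iii) If $m\ge3$, then*
$$
c\min\Big\{e^{c/(\eta L)},\ L^{-3/4}\sqrt{n/\eta}\Big\}\le S^*(\eta,n)\le C\min\Big\{e^{C/\eta},\ \sqrt{n/\eta}\Big\}.
$$

**Remark 1.** The pattern in which the margins overlap plays no role. Part (iii) applies to three separate covariates, to the chain $\{1,2\},\{2,3\},\{3,4\}$, and to the triangle $\{1,2\},\{2,3\},\{1,3\}$. The lower bounds also hold, with the same proofs and different constants, if $\operatorname{Imb}^*$ is multiplied by a constant in Definition 3.1.

We next consider the simplest second stage, the weighted mean $\hat\mu_{\mathbf w}(\mathcal D)=n^{-1}\sum_iw_i(\mathcal D)y_i$. Call $\alpha$ *achievable* if there are an $\alpha$-balancing rule $\mathbf w$ and an $(\varepsilon,\delta)$-DP mechanism $\mathcal M$ such that
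$$
\mathbb P\big(|\mathcal M(\mathcal D)-\hat\mu_{\mathbf w}(\mathcal D)|\le\alpha\big)\ge0.9\quad\text{for all }\mathcal D.
$$
Thus $\alpha$ bounds both the excess bias of the first stage and the error added in the second. Let $\alpha^*$ be the infimum of the achievable values.

**Theorem 3.3 (Optimal Private Release).** *Let $\varepsilon\le1$, $0\le\delta\le\varepsilon/10$ and $n\varepsilon\ge C$.*

*(i) If $m=1$, then $\alpha^*\asymp(n\varepsilon)^{-1}$.*

*(ii) If $m=2$, then $\alpha^*\asymp(n\varepsilon)^{-1/2}\log^{1/4}(n\varepsilon)$.*

*(iii) If $m\ge3$, then $(n\varepsilon)^{-1/3}\log^{-1/2}(n\varepsilon)\lesssim\alpha^*\lesssim(n\varepsilon)^{-1/3}$.*

**Remark 2.** For fixed $\varepsilon$, the upper bounds are attained by adding Laplace noise of scale $\overline W_1/(n\varepsilon)$ to $\hat\mu_{\mathbf w}$. This is objective perturbation with loss $-y\theta$ and regularizer $\theta^2/2$. So for this task, calibration by $\overline W_1$ as in [1] is optimal once the first stage is chosen well, up to a logarithm when $m\ge3$.

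**Remark 3.** Theorem 3.3 concerns one set of weights that must serve every outcome vector, as is customary in surveys. It is not a minimax bound for a causal parameter under an outcome model, where other estimators are available.

## 4. Stability of Covariate Balancing Weights

This section states the upper bounds. Their proofs are in Appendix B.

### 4.1 Stability of EBW

**Theorem 4.1 (Stability of Capped EBW).** *Algorithm 1 is $\eta$-balancing. Let $\mathbf w,\mathbf w'$ be its outputs on two datasets that differ in at most $k$ records, where $1\le k\le n$.*

*(i) For every $m$,*
$$
\|\mathbf w-\mathbf w'\|_1\le Rk+2R\sqrt{mMnk}\lesssim\sqrt{nk/\eta}.
$$

*(ii) If $m=2$, then*
$$
\|\mathbf w-\mathbf w'\|_1\le Rk+k\min\Big\{\frac{4R^2}\tau,\ \sqrt{\frac{20R^3}{\tau}\log\Big(1+\frac{2\eta n}k\Big)}\Big\},
$$
*where $\tau\asymp\eta^2$.*

Part (ii) rests on an elementary fact. If $h$ is odd and nondecreasing, then $(s+t)(h(s)+h(t))\ge0$. The analogous inequality for three numbers is false.

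Informally, correcting one level disturbs the other levels that its records belong to. With two margins a disturbance is passed on without growing. With three margins it can branch.

### 4.2 A Bound Independent of the Sample Size

**Proposition 4.2 (Stability of Accelerated Balancing).** *For every family of margins and every $\eta\in(0,1]$, there is an $\eta$-balancing rule with weights at most $R$ and $S\le3R\cdot6^{\lceil2R/\eta\rceil}$. It can be computed in $\lceil2R/\eta\rceil$ projected gradient steps.*

### 4.3 Stability of Post-Stratification

**Proposition 4.3.** *Let $m=1$, and let $n_v^1$ be the number of treated records in $v$. The rule that gives each of them weight $R\wedge(n_v/n_v^1)$ is $0$-balancing and has $S\le3R$.*

## 5. Learning ITRs with Two Margins

Let the records be i.i.d. copies of $(\mathbf X,A,Y)$, with $\mathbf X=(Z,X_1,X_2)$. Treatment is to be tailored to $Z\in[J]$. The confounders $X_1,X_2$ may have any number of levels. Assume that
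$$
\mu_a(\mathbf X):=\mathbb E[Y\mid\mathbf X,A=a]=\tfrac12\{f_{a1}(Z,X_1)+f_{a2}(Z,X_2)\},\qquad|f_{aj}|\le1.
$$
Under the usual identification conditions, a treatment rule $d:[J]\to\{0,1\}$ has value $V(d)=\mathbb E\,\mu_{d(Z)}(\mathbf X)$.

For each arm $a$, run Algorithm 1 with that arm in the role of the treated group and with margins $\{Z,X_1\}$ and $\{Z,X_2\}$. Write $\mathbf w^a$ for the weights and $\operatorname{Imb}_a^*$ for the benchmark imbalance. Let $\bar S$ be the bound of Theorem 4.1(ii) with $k=1$. Add independent Laplace noise of scale $2(\bar S+2R)/(n\varepsilon)$ to each entry of the table
$$
Q(j,a)=\frac1n\sum_{i:z_i=j}w_i^ay_i,
$$
and let $\hat d(j)$ be the arm with the larger noisy entry.

**Corollary 5.1 (Private ITR Learning).** *Let $n\ge3$, $\varepsilon\le1$ and $\eta=\sqrt{J/(n\varepsilon)}\,\log^{1/4}n\le1$. Then $\hat d$ is $\varepsilon$-DP, and*
$$
\max_dV(d)-\mathbb E\,V(\hat d)\le\mathbb E[\operatorname{Imb}_0^*+\operatorname{Imb}_1^*]+C\sqrt{\frac J{n\varepsilon}}\,\log^{1/4}n.
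$$

The first term is the imbalance left by the best non-private weights bounded by $R$. The second does not depend on the number of levels of the confounders. For fixed $\varepsilon$, it is within a factor $\log^{1/4}n$ of the sampling error.

## 6. Discussion

For raking, an amplification of order $\sqrt n$ can be avoided with two margins. With three it cannot, even at a polylogarithmically small tolerance. The choice of balance constraints therefore changes the exponent in the cost of privacy.

The lower bounds use tables whose number of levels grows, and they do not preclude better behavior on small dense tables. Two questions remain open. The first is to remove the factors $L$ in Theorem 3.2(iii). The second is to find the corresponding classification for continuous covariates.

## Appendix A. Proofs of Key Lemmas and Main Results

The upper bounds in Theorem 3.2 follow from the results of Section 4, with $k=1$ in Theorem 4.1.

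For the lower bound in part (i), take a dataset in which every record is treated. Then $\operatorname{Imb}^*=0$, so an $\eta$-balancing rule has total weight at least $n(1-\eta)$. Every weight is at most $S$, so $S\ge1/2$ for all $\eta\le1/2$. The remaining lower bounds are proved in Sections A.2 and A.3.

### A.1 Two Lemmas on Tables

A *cell* of an $m$-way table is a tuple of labels $(t_1,\dots,t_m)$. A *line* is the set of cells obtained by fixing all labels but one.

**Lemma A.1.** *For any family of $m\ge2$ margins, cells can be assigned covariate vectors so that the levels are exactly the lines.*

*Proof.* Let covariate $s\in[p]$ encode the tuple $(t_l:s\notin F_l)$. Then $\mathbf x_{F_j}$ encodes exactly those $t_l$ for which $F_j\not\subseteq F_l$. These are the $t_l$ with $l\ne j$. ∎

We may therefore build hard datasets by placing records in cells. The *excess* of a cell $e$ is $\xi_e=\sum_{i\in e}(w_i-1)$. The residual of a line is the sum of the excesses of its cells.

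A construction with fewer than $n$ records is padded with treated records, placed in a cell that shares no line with the others. With weight one, they create no residual.

**Lemma A.2.** *Let $m\ge3$. Consider a finite homogeneous linear system with coefficients in $\{0,\pm1\}$, in which each variable occurs in at least one and at most six equations. There is a set of cells $e$ with signs $s_e=\pm1$, partitioned into one gadget per variable, with the following properties.*

*(a) Each occupied line is a link or an equation line. A link has two cells, of opposite signs and in the same gadget. An equation line belongs to one equation and has one cell from the gadget of each of its variables, with signs equal to the coefficients up to a common sign.*

*(b) Every equation has an equation line.*

*(c) Each gadget has cells of both signs, has at most $48\cdot2^{m-3}$ cells, and is connected by its links.*

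*Proof.* First let $m=3$, and call the three labels row, column and layer. For each equation $E$, reserve two rows $\mathsf r_E^{\pm}$ and two columns $\mathsf c_E^\pm$.

Suppose the variable $u$ occurs in $E_1,\dots,E_h$ with coefficients $b_1,\dots,b_h$. Reserve columns $\mathsf c_{u,1},\dots,\mathsf c_{u,h}$ and two layers $(u,\sigma)$, $\sigma=\pm1$. In layer $(u,\sigma)$, concatenate the walks
$$
\mathsf r_{E_j}^{b_j}\to\mathsf c_{E_j}^{\sigma}\to\mathsf r_{E_j}^{-b_j}\to\mathsf c_{u,j}\to\mathsf r_{E_{j+1}}^{b_{j+1}},\qquad j=1,\dots,h,
$$
with indices taken modulo $h$. This gives a simple cycle that alternates between rows and columns. Each step of the cycle is a cell in that layer. Give the four steps of each walk the signs $\sigma,-\sigma,\sigma,-\sigma$. The gadget of $u$ consists of the $8h$ cells in its two layers.

An occupied line within a layer contains two consecutive steps, so it is a link. An occupied line across layers in column $\mathsf c_{u,j}$ contains one cell from each layer of $u$, with opposite signs. It is a link that joins the two cycles. The line across layers at $(\mathsf r_E^\rho,\mathsf c_E^\sigma)$ contains one cell for each variable of $E$. That cell has sign $\rho\sigma b$, where $b$ is the coefficient of the variable. This proves the lemma for $m=3$.

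For $m>3$, replace each cell $e$ by the cells $(e,\boldsymbol\omega)$ with $\boldsymbol\omega\in\{0,1\}^{m-3}$, and give them the signs $s_e(-1)^{\sum_j\omega_j}$. The lines in the new directions are links. ∎

### A.2 Proof of the Lower Bound in Theorem 3.2(ii)

A two-way table is a bipartite graph whose vertices are lines and whose edges are cells. Fix an $\eta$-balancing rule with sensitivity $S$, and let $\mathbf r$ be its residual vector.

**Step 1: the design.** Put
$$
K=\Big\lfloor\min\big\{(384\eta)^{-2},\ \tfrac12\log_2(n\eta)\big\}\Big\rfloor\ge1.
$$
Let $\ell$ be the largest even integer not exceeding $1/(192\eta\sqrt K)$. Then $\ell\ge2$ and $\ell\ge1/(384\eta\sqrt K)$. Let $q=\lfloor n/((\ell+2)K2^K)\rfloor$. Since $q\ge\lfloor96\sqrt{n\eta/K}\rfloor$, we have $q\ge1152$ when $n\eta\ge C$.

Start with the cube $\{\pm1\}^K$, and replace each of its edges by a path of $\ell$ edges. Put $q$ treated records and $q$ controls on every edge of every path. A path $P$ in direction $j$ has endpoints $\mathbf z_P^-$ and $\mathbf z_P^+$, whose $j$th coordinates are $-1$ and $+1$. Number its edges $1,\dots,\ell$ starting from $\mathbf z_P^-$.

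Let $N=qK2^K$, and let the list $\mathbf z_1,\dots,\mathbf z_N$ contain every cube vertex $qK$ times. For each $s\in[N]$, add a new vertex $s$ and join it to $\mathbf z_s$ and to $-\mathbf z_s$. Put one record on each of these two edges, and call these records pair $s$.

The graph is bipartite because $\ell$ is even. It carries $N(\ell+2)\in[n/2,n]$ records, so $n\le4N\ell$.

Draw $\mathbf g$ uniformly from $[-1,1]^K$. Given $\mathbf g$, draw independent signs $\sigma_s$ with mean $\langle\mathbf g,\mathbf z_s\rangle/(2K)$. In pair $s$, the record at $\sigma_s\mathbf z_s$ is treated and the other is a control.

**Step 2: good balance is possible.** Give weight $2$ to the treated record of every pair. The new vertices then have residual zero. Given $\mathbf g$, the contribution of the pairs to the residual at a cube vertex $\mathbf z$ has mean $q\langle\mathbf g,\mathbf z\rangle$ and variance at most $2qK$.

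On edge $t$ of a path in direction $j$, give the treated records weight $2-(-1)^tg_j\in[1,3]$. Interior vertices of paths then have residual zero, and the paths contribute $-q\langle\mathbf g,\mathbf z\rangle$ at $\mathbf z$. Hence $2n\,\mathbb E\operatorname{Imb}^*\le2^K\sqrt{2qK}$. The given rule therefore satisfies
$$
\mathbb E\|\mathbf r\|_1\le2^K\sqrt{2qK}+2n\eta\le\frac N{\sqrt K}\Big(\sqrt{2/q}+8\ell\eta\sqrt K\Big)\le\frac N{12\sqrt K}.\tag{A.1}
$$

**Step 3: a test function.** For the given rule, let $\xi_{P,t}$ be $(-1)^{t-1}$ times the excess of edge $t$ of $P$. Let $\xi_P=\ell^{-1}\sum_t\xi_{P,t}$.

Consecutive values $\xi_{P,t}$ differ in absolute value by $|r_v|$, where $v$ is the vertex between the two edges. So $|\xi_{P,1}-\xi_P|+|\xi_{P,\ell}-\xi_P|$ is at most the sum of $|r_v|$ over the interior vertices of $P$.

Let $\varphi(\mathbf z)=\sin(\langle\mathbf g,\mathbf z\rangle/\sqrt K)$, and consider $\sum_{\mathbf z}\varphi(\mathbf z)r_{\mathbf z}$, summed over the cube vertices. Path $P$ contributes $\varphi(\mathbf z_P^-)\xi_{P,1}-\varphi(\mathbf z_P^+)\xi_{P,\ell}$. In pair $s$ the control has excess $-1$ and the treated record has excess $1+r_s$. Since $\varphi$ is odd, the pair contributes $(2+r_s)\sigma_s\varphi(\mathbf z_s)$. Using $|\varphi|\le1$, we obtain
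$$
2\sum_s\sigma_s\varphi(\mathbf z_s)\le\|\mathbf r\|_1+\sum_P\xi_P\{\varphi(\mathbf z_P^+)-\varphi(\mathbf z_P^-)\}.\tag{A.2}
$$

Let $U=K^{-1/2}\sum_jg_j$. Then $\mathbb EU^2=1/3$ and $\mathbb EU^4\le1/3$. Since $u\sin u\ge u^2-u^4/6$, the left side of (A.2) has mean
$$
\frac N{\sqrt K}\,\mathbb E[U\sin U]\ge\frac{5N}{18\sqrt K}.\tag{A.3}
$$

**Step 4: using stability.** For a path $P$ in direction $j=j(P)$, we have
$$
\varphi(\mathbf z_P^+)-\varphi(\mathbf z_P^-)=2\cos(\vartheta_P)\sin(g_j/\sqrt K),
$$
where $\vartheta_P$ does not depend on $g_j$. Define
$$
\chi(t)=\sqrt K\{\cos(t/\sqrt K)-\cos(1/\sqrt K)\}.
$$
This function vanishes at $\pm1$, has derivative $-\sin(t/\sqrt K)$, and satisfies $0\le\chi\le1/(2\sqrt K)$ on $[-1,1]$.

Let $\bar\xi_P(\mathbf g)=\mathbb E[\xi_P\mid\mathbf g]$, which is a polynomial in $\mathbf g$. Integration by parts in $g_j$ gives
$$
\mathbb E\big[\xi_P\{\varphi(\mathbf z_P^+)-\varphi(\mathbf z_P^-)\}\big]=2\,\mathbb E\big[\cos(\vartheta_P)\,\chi(g_j)\,\partial_j\bar\xi_P\big]\le K^{-1/2}\,\mathbb E|\partial_j\bar\xi_P|.
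$$
Let $D_s\xi_P$ be the value of $\xi_P$ at $\sigma_s=1$ minus its value at $\sigma_s=-1$. Then
$$
\partial_j\bar\xi_P=\frac1{4K}\sum_sz_{s,j}\,\mathbb E[D_s\xi_P\mid\mathbf g].
$$
Flipping $\sigma_s$ changes two records, and the paths have no edge in common. Hence $\sum_P|D_s\xi_P|\le2S/\ell$. It follows that $\sum_P|\partial_{j(P)}\bar\xi_P|\le NS/(2\ell K)$ for every $\mathbf g$.

Now take expectations in (A.2), use (A.1) and (A.3), and divide by $N/\sqrt K$:
$$
\frac5{18}\le\frac1{12}+\frac S{2\ell K}.
$$
Thus $S\ge\ell K/3\ge\sqrt K/(1152\eta)$, which is the claimed bound. ∎

### A.3 Proof of the Lower Bound in Theorem 3.2(iii)

We build a table in which balanced weights must compute a fast Hadamard transform of the treatment assignments and then amplify it.

**Step 1: the linear system.** Let $T\ge0$ and $G\ge1$ be integers, and let $N$ be a multiple of $4^T$. They are chosen in Step 5.

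Identify $[N]$ with $[N/4^T]\times[4]^T$. For $1\le t\le T$, let $U_t$ apply the matrix $I_4-\frac12\mathbf1\mathbf1^\top$ along the $t$th factor $[4]$. This $4\times4$ matrix is orthogonal and has entries $\pm\frac12$. Put
$$
H_t=U_{t\wedge T}\cdots U_1,\qquad\beta_t=2^{(t-T)_+},
$$
where an empty product is the identity. Each $H_t$ is orthogonal, and the entries of $H_T$ have absolute value at most $2^{-T}$.

Take variables $\mathbf u^t,\tilde{\mathbf u}^t\in\mathbb R^N$ for $0\le t\le T+G$, subject to the equations
$$
\begin{aligned}
\mathbf u^t&=\tilde{\mathbf u}^t&&(0\le t\le T+G),\\
\mathbf u^t+\tilde{\mathbf u}^t&=2U_t\mathbf u^{t-1}&&(1\le t\le T),\\
\mathbf u^t&=\mathbf u^{t-1}+\tilde{\mathbf u}^{t-1}&&(T<t\le T+G).
\end{aligned}
$$
Lemma A.2 applies to this system. The solution with $\mathbf u^0=\mathbf g$ is $\mathbf u^t=\tilde{\mathbf u}^t=\beta_tH_t\mathbf g$.

**Step 2: the design.** Let $q=\lceil\sqrt{2L}\rceil\ge2$. In the gadget of each variable with superscript $t$, put $q\beta_t$ treated records and $q\beta_t$ controls in every cell.

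There is one exception. In the gadget of each $u_k^0$, one positive cell and one negative cell hold a single record each. Draw $\mathbf g$ uniformly from $\{\pm1\}^N$. The record in the cell of sign $g_k$ is treated, and the other is a control. The control cell has excess $-1$ under any weights, so its signed excess $s_e\xi_e$ equals $g_k$.

The number $n_0$ of records is proportional to $N$, and $n_0\le C_0Nq(T+2^G)$. We will arrange that $n/2\le n_0\le n$.

**Step 3: good balance is possible.** By Hoeffding's inequality, every coordinate $\zeta$ of $H_t\mathbf g$ satisfies
$$
\mathbb E(|\zeta|-q)_+\le\int_q^\infty2e^{-s^2/2}\,ds\le e^{-q^2/2}\le\eta.\tag{A.4}
$$
If every cell had signed excess equal to the value of its variable in the solution of Step 1, all residuals would vanish by Lemma A.2(a). The exceptional cells achieve this when their treated record has weight $2$.

In any other cell, weights in $[1,3]$ achieve every excess in $[-q\beta_t,q\beta_t]$. The target is thus missed by at most $\beta_t(|\zeta|-q)_+$. The cell lies on $m$ lines and holds at least $\beta_t$ records, so $\mathbb E\operatorname{Imb}^*\le\eta$.

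Any $\eta$-balancing rule therefore has
$$
\mathbb E\|\mathbf r\|_1\le2mn\eta.\tag{A.5}
$$

**Step 4: decoding the weights.** Fix such a rule, with sensitivity $S$. Put $\hat u_k^0=g_k$. For every other variable $u$ with superscript $t$, fix a cell of its gadget. Let $\hat u$ be the signed excess of that cell, clipped to $[-2q\beta_t,2q\beta_t]$.

Weights are nonnegative. So a positive cell has signed excess at least $-2q\beta_t$, and a negative cell has signed excess at most $2q\beta_t$. In every case, therefore, $\hat u$ lies between the smallest and the largest signed excess in its gadget. The gadget is connected, so each of its signed excesses differs from $\hat u$ by at most the sum of $|r_v|$ over its links.

Use one equation line for each equation, and recall that each variable occurs at most six times. It follows that the decoded values violate the equations by at most $6\|\mathbf r\|_1$ in total. Define
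$$
\boldsymbol\Delta^t=\hat{\mathbf u}^t-U_t\hat{\mathbf u}^{t-1}\quad(1\le t\le T),\qquad\boldsymbol\Delta^t=\hat{\mathbf u}^t-2\hat{\mathbf u}^{t-1}\quad(t>T).
$$
Eliminating the variables $\tilde{\mathbf u}^t$ gives the first bound below, and the clipping gives the second:
$$
\sum_t\|\boldsymbol\Delta^t\|_1\le12\|\mathbf r\|_1,\qquad\|\boldsymbol\Delta^t\|_\infty\le6q\beta_t.\tag{A.6}
$$

Let $A_t=\beta_t^{-1}\langle H_t\mathbf g,\hat{\mathbf u}^t\rangle$. Then $A_0=N$ and $A_t-A_{t-1}=\beta_t^{-1}\langle H_t\mathbf g,\boldsymbol\Delta^t\rangle$. Bound each coordinate $\zeta$ of $H_t\mathbf g$ by $|\zeta|\le q+(|\zeta|-q)_+$. By (A.4)–(A.6) and $n\le2n_0$,
$$
\mathbb E|A_{T+G}-N|\le24qmn\eta+6q(T+G)N\eta\le C_1q^2(T+2^G)\,\eta N.\tag{A.7}
$$

On the other hand, flipping $g_k$ changes two records. It therefore changes $\hat{\mathbf u}^{T+G}$ by at most $2S$ in $\ell_1$, and it changes $(H_T^\top\hat{\mathbf u}^{T+G})_k$ by at most $2^{1-T}S$. Averaging over $g_k$ first, we get
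$$
\mathbb EA_{T+G}=2^{-G}\sum_{k=1}^N\mathbb E\big[g_k(H_T^\top\hat{\mathbf u}^{T+G})_k\big]\le2^{-G-T}NS.\tag{A.8}
$$

**Step 5: the parameters.** Let $B=\lfloor1/(4C_1q^2\eta)\rfloor$. For $\eta\le c$ we have $B\ge2$ and $B\asymp1/(\eta L)$. Choose $G$ with $B/2<2^G\le B$.

Let $T$ be the largest integer in $[0,B]$ with $2C_04^TqB\le n$. It exists because $n\eta\ge C$, and it satisfies $2^T\gtrsim\min\{2^B,\sqrt{n/(qB)}\}$. Let $N$ be the largest multiple of $4^T$ for which $n_0\le n$. Then $N\ge4^T$ and $n_0\ge n/2$.

The right side of (A.7) is now at most $N/2$. By (A.8),
$$
S\ge2^{G+T-1}\gtrsim\min\Big\{2^B,\ \sqrt{nB/q}\Big\}.
$$
Since $q\asymp\sqrt L$, this is the claimed bound. ∎

### A.4 Proof of Theorem 3.3

**Upper bounds.** Let $k=\lceil1/\varepsilon\rceil$. Use Proposition 4.3 if $m=1$, and Algorithm 1 otherwise. If two datasets differ in at most $k$ records, their weighted means differ by at most $(\|\mathbf w-\mathbf w'\|_1+2Rk)/n$. By Section 4, this is at most a number $\omega$ satisfying
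$$
\omega\lesssim\frac1{n\varepsilon}\quad(m=1),\qquad\omega\lesssim\frac{\sqrt{\log(n\varepsilon)}}{\eta n\varepsilon}\quad(m=2),\qquad\omega\lesssim\frac1{\sqrt{\eta n\varepsilon}}\quad(m\ge3).
$$
Let $d_H$ denote Hamming distance. Chaining in steps of $k$ records gives
$$
|\hat\mu_{\mathbf w}(\mathcal D)-\hat\mu_{\mathbf w}(\mathcal D')|\le\omega\{1+d_H(\mathcal D,\mathcal D')/k\}
$$
for all pairs of datasets. Define
$$
\tilde\mu(\mathcal D)=\inf_{\mathcal D'}\{\hat\mu_{\mathbf w}(\mathcal D')+\omega\,d_H(\mathcal D,\mathcal D')/k\}.
$$
This statistic is within $\omega$ of $\hat\mu_{\mathbf w}$, and its sensitivity is at most $\omega/k\le\omega\varepsilon$. Adding Laplace noise of scale $\omega$ gives an $\varepsilon$-DP mechanism whose error is at most $4\omega$ with probability at least $0.9$.

For $m=1$ this proves the bound. For $m=2$, take $\eta=(n\varepsilon)^{-1/2}\log^{1/4}(n\varepsilon)$. For $m\ge3$, take $\eta=(n\varepsilon)^{-1/3}$.

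**Lower bounds.** Let $\alpha$ be achieved by $\mathbf w$ and $\mathcal M$. Now put $k=\lfloor1/\varepsilon\rfloor$ and $n'=\lfloor n/k\rfloor$. Then $n'\asymp n\varepsilon$ and $kn'\ge n/2$.

Suppose the covariates and treatments of $\mathcal D_1$ and $\mathcal D_2$ differ in at most $k$ records. We claim that
$$
\|\mathbf w(\mathcal D_1)-\mathbf w(\mathcal D_2)\|_1\le2\alpha n.\tag{A.9}
$$
Give both datasets the outcomes $y_i=\operatorname{sign}(w_i(\mathcal D_1)-w_i(\mathcal D_2))$. This does not alter the weights. If (A.9) failed, the intervals of radius $\alpha$ around the two weighted means would be disjoint. Group privacy would then give $0.9\le e/10+ke\delta\le e/5$, which is false.

Next we define a rule $\mathbf w'$ on datasets $\mathcal D'$ of size $n'$. Form $\mathcal D$ by repeating each record $k$ times and padding to size $n$. To keep the padding in separate levels, first increase all covariate values by one and give the padding the value this frees. Let $w_i'$ be the average weight of the $k$ copies of record $i$. Then
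$$
kn'\operatorname{Imb}(\mathbf w';\mathcal D')\le n\operatorname{Imb}(\mathbf w;\mathcal D)\le n\operatorname{Imb}^*(\mathcal D)+n\alpha\le kn'\operatorname{Imb}^*(\mathcal D')+n\alpha.
$$
So $\mathbf w'$ is $2\alpha$-balancing. By (A.9), its sensitivity is at most $2\alpha n/k$. Hence
$$
S^*(2\alpha,n')\le4\alpha n'.\tag{A.10}
$$

Any number larger than an achievable one is achievable. It therefore suffices to contradict (A.10) when $\alpha$ is a small constant times the claimed lower bound and $n'$ is large. For such $\alpha$, the lower bounds proved above show that the left side of (A.10) is at least
$$
\tfrac12\quad(m=1),\qquad\frac{c\sqrt{\log n'}}\alpha\quad(m=2),\qquad\frac{c\sqrt{n'/\alpha}}{\log^{3/4}n'}\quad(m\ge3).
$$
In each case this exceeds $4\alpha n'$ if the constant in $\alpha$ is small enough. ∎

### A.5 Proof of Corollary 5.1

Changing one record changes each arm's part of the table $Q$ by at most $(\bar S+2R)/n$ in $\ell_1$. This proves privacy.

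The regret is at most the $\ell_1$ distance between the noisy table and the table with entries $\mathbb E[\mathbf1\{Z=j\}\mu_a(\mathbf X)]$. We split the expectation of this distance into four parts.

- The Laplace noise contributes $O(J\sqrt{\log n}/(\eta n\varepsilon))$.
- The errors $y_i-\mu_{a_i}(\mathbf x_i)$ are independent and centered given the covariates and treatments. By Cauchy–Schwarz, they contribute at most $2R\sqrt{J/n}$.
- For each arm, $\sum_j|n^{-1}\sum_{i:z_i=j}(w_i^a-1)\mu_a(\mathbf x_i)|\le\operatorname{Imb}_a^*+\eta$, because every level determines $Z$.
- Replacing sample averages of $\mathbf1\{Z=j\}\mu_a(\mathbf X)$ by their expectations contributes at most $2\sqrt{J/n}$.

Adding these and substituting $\eta$ proves the bound. ∎

## Appendix B. Proofs of Stability of Covariate Balancing Weights

### B.1 Proof of Theorem 4.1

The objective in Algorithm 1 is strongly convex in the coordinates of the occupied levels, so its minimizer is unique. The optimality conditions are
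$$
r_v+\tau n_v\lambda_v+\nu_v=0,\tag{B.1}
$$
where $\nu_v$ lies in the normal cone of $[-M,M]$ at $\lambda_v$. They hold on empty levels too, with $\nu_v=0$.

**Balance.** By (B.1), $\lambda_v$ maximizes $-r_vs-\tau n_vs^2/2$ over $|s|\le M$. Hence
$$
-\lambda_vr_v\ge M|r_v|-\tau n_vM^2/2.
$$
The value $\psi(t)$ maximizes $ut-(u\log u-u)$ over $u\in[0,R]$. The oscillation of $u\log u-u$ on this interval is at most $R\log R$. So if $\mathbf w^*$ attains $\operatorname{Imb}^*$ and has residuals $\mathbf r^*$, then
$$
\langle\boldsymbol\lambda,\mathbf r-\mathbf r^*\rangle=\sum_i(w_i-w_i^*)t_i\ge-nR\log R.
$$
Combining the two displays gives
$$
M\|\mathbf r\|_1-\tau M^2mn/2\le-\langle\boldsymbol\lambda,\mathbf r\rangle\le M\|\mathbf r^*\|_1+nR\log R.
$$
Dividing by $Mmn$ shows that the excess imbalance is at most $\tau M/2+R\log R/M=\eta$.

**A basic inequality.** Let $I$ index the records common to the two datasets, and let $\bar n_v$ count those that lie in $v$. Put $\Delta_v=\lambda_v-\lambda_v'$ and $u_i=w_i-w_i'$. Since $\psi$ is nondecreasing and $R$-Lipschitz,
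$$
u_i=c_i\sum_{v\ni i}\Delta_v\quad\text{with }c_i\in[0,R],\qquad i\in I.\tag{B.2}
$$

Write (B.1) as $\sum_{i\in v}(w_i-1+\tau\lambda_v)+\nu_v=0$. Each summand has absolute value at most $R-1+\eta\le R$. Subtract the equations for the two datasets, and move the terms with $i\notin I$ to the right side. This gives
$$
\sum_{i\in v\cap I}u_i+\tau\bar n_v\Delta_v+(\nu_v-\nu_v')=s_v,\qquad\|\mathbf s\|_1\le2mRk.
$$

Let $h$ be odd and nondecreasing. Monotonicity of the normal cone gives $(\nu_v-\nu_v')h(\Delta_v)\ge0$. Multiply the last display by $h(\Delta_v)$, sum over $v$, and use $|\Delta_v|\le2M$:
$$
\sum_{i\in I}u_i\sum_{v\ni i}h(\Delta_v)+\tau\sum_v\bar n_v\Delta_vh(\Delta_v)\le2mRk\,h(2M).\tag{B.3}
$$
The records outside $I$ contribute at most $Rk$ to $\|\mathbf w-\mathbf w'\|_1$. It remains to bound $\sum_{i\in I}|u_i|$.

**Part (i).** Take $h(t)=t$. By (B.2) and (B.3), $\sum_{i\in I}u_i^2\le4mR^2Mk$. The claim follows by Cauchy–Schwarz.

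**Part (ii).** When $m=2$, every term of the first sum in (B.3) is nonnegative, by (B.2) and the inequality $(s+t)(h(s)+h(t))\ge0$. Taking $h=\operatorname{sign}$ gives
$$
\sum_v\bar n_v|\Delta_v|\le4Rk/\tau.\tag{B.4}
$$
Together with (B.2), this yields $\sum_{i\in I}|u_i|\le4R^2k/\tau$.

Next take $h(t)=\operatorname{sign}(t)\log(1+|t|/b)$ with $b=k/(\tau n)$. Then $h(2M)=\log(1+2\eta n/k)$. Since $h(s)+h(t)=\int_{-t}^s(b+|x|)^{-1}dx$, we have
$$
(s+t)(h(s)+h(t))\ge\frac{(s+t)^2}{b+|s|+|t|}.
$$
Put $B_i=b+\sum_{v\ni i}|\Delta_v|$. By (B.2) and (B.3),
$$
\sum_{i\in I}\frac{u_i^2}{B_i}\le4R^2k\log\Big(1+\frac{2\eta n}k\Big).
$$
By (B.4), $\sum_{i\in I}B_i\le nb+4Rk/\tau\le5Rk/\tau$. Cauchy–Schwarz now gives
$$
\Big(\sum_{i\in I}|u_i|\Big)^2\le\frac{20R^3k^2}\tau\log\Big(1+\frac{2\eta n}k\Big).\qquad∎
$$

### B.2 Proof of Proposition 4.2

Let $\phi(s)=\max_{|z|\le1}(zs-\eta z^2/2)$, so that $|s|-\eta/2\le\phi(s)\le|s|$. Define $f(\mathbf w)=m^{-1}\sum_vn_v\,\phi(r_v(\mathbf w)/n_v)$ on $\mathbb R^n$, summing over the occupied levels. Then
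$$
\eta\,\partial_if(\mathbf w)=\frac1m\sum_{v\ni i}\operatorname{clip}_{[-\eta,\eta]}\Big(\frac{r_v(\mathbf w)}{n_v}\Big).
$$
Averaging within the levels of one margin is an orthogonal projection, so $\nabla f$ is $\eta^{-1}$-Lipschitz in $\ell_2$.

Let $\Pi$ be the projection onto the box $\prod_i[0,Ra_i]$. The accelerated method of [18] starts from $\mathbf w^0=\mathbf w^{-1}=\mathbf0$ and iterates
$$
\mathbf z^t=\mathbf w^t+\gamma_t(\mathbf w^t-\mathbf w^{t-1}),\qquad\mathbf w^{t+1}=\Pi\big(\mathbf z^t-\eta\nabla f(\mathbf z^t)\big),
$$
with universal coefficients $\gamma_t\in[0,1]$. By [18, Theorem 4.4], any minimizer $\mathbf w^\circ$ of $f$ on the box satisfies
$$
f(\mathbf w^T)-f(\mathbf w^\circ)\le\frac{2\|\mathbf w^\circ\|_2^2}{\eta(T+1)^2}.
$$
For $T=\lceil2R/\eta\rceil$, the right side is at most $\eta n/2$. Since $f\le n\operatorname{Imb}\le f+\eta n/2$, the rule $\mathbf w^T$ is $\eta$-balancing.

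Now run the same iteration with record $i_0$ deleted, and mark its quantities with primes. Let $e_t$ be the $\ell_1$ distance between the two $t$th iterates on the remaining records. The extrapolated points have entries in $[-R,2R]$, and on those records they are at distance at most $2e_t+e_{t-1}$. For every level with $n_v'>0$,
$$
n_v'\Big|\frac{r_v(\mathbf z^t)}{n_v}-\frac{r_v'(\mathbf z'^t)}{n_v'}\Big|\le\sum_{i\in v,\ i\ne i_0}|z_i^t-z_i'^t|+3R\,\mathbf1\{i_0\in v\}.
$$
Clipping and $\Pi$ are coordinatewise contractions. Hence
$$
e_{t+1}\le2(2e_t+e_{t-1})+3R,
$$
and $e_t\le R\,6^t$ by induction. Two neighboring datasets agree after the differing record is deleted, so $S\le2R\,6^T+R$. ∎

### B.3 Proof of Proposition 4.3

The total weight of level $v$ is $(Rn_v^1)\wedge n_v$. This minimizes $|r_v|$ among weights bounded by $R$, so the rule is $0$-balancing.

Deleting a record lowers the total weight of its level by an amount in $[0,R]$, and the deleted weight also lies in $[0,R]$. The remaining treated records in that level have equal weights, so together they move by at most $R$ in $\ell_1$. Comparing two neighbors through their common records gives $S\le2R+R$. ∎
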